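# EFFICIENT LANGUAGE IDENTIFICATION FROM CORRUPTED TRACES: A SHARP THRESHOLD AT ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peng, Saberi and Velegkas showed that computational traces make every recursively enumerable language identifiable in the limit. When errors are budgeted over a whole trace, they found that finite automata tolerate a constant error rate, while Turing machines can fail even at a vanishing one. Their robust learners come with no bounds on time or mistakes.

We determine the optimal mistake bound, up to a constant in the exponent, for every error budget imposed on intervals of the trace. Let $w$ be the shortest length at which the budget allows fewer than $w/2$ edits in $w$ consecutive steps. For machines with $n$ states, the optimal bound is $n\cdot 2^{\Theta(w)}$, for finite automata, pushdown automata and Turing machines alike. Our learner uses only positive examples, never accepts a string outside the target, and runs in time polynomial in $n$, $2^w$ and the example size. In particular, every Turing machine's language is identified with $O(n)$ mistakes when 49% of every trace is adversarially corrupted in bounded bursts. If no such $w$ exists, even regular languages are not identifiable.

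## 1 INTRODUCTION

A common explanation for the value of chain-of-thought (CoT) data is that it splits a hard learning problem into easy steps (Malach, 2023; Joshi et al., 2025). This explanation assumes that the steps are reported correctly. Real reasoning traces skip steps, misstate them, and include steps that never took place. Can a learner still recover the underlying rules, exactly and efficiently, if every trace it sees is flawed?

Peng, Saberi & Velegkas (2026) gave a model for this question. As in Gold (1967), an adversary enumerates a language. Each string comes with the trace of a machine accepting it, corrupted by insertions, deletions and substitutions. They proved a trichotomy. Deterministic finite automata (DFAs) tolerate any error rate below 1. Deterministic pushdown automata (DPDAs) tolerate a vanishing rate but no constant rate. Turing machines (TMs) tolerate a bounded number of errors, and can fail at a vanishing rate. Their guarantees are asymptotic, and their first open question asks for quantitative ones.

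The impossibility proofs in that work spend the whole error budget on one long stretch of the computation. We therefore measure corruption at every length. A *noise profile* $\varphi$ allows at most $\varphi(\ell)$ edits in any $\ell$ consecutive steps. Its *majority scale* is

$$w(\varphi)=\min\{\ell\ge 1:\ \varphi(\ell)<\ell/2\}.$$

We also let the adversary invent states that the machine does not have, which Peng et al. forbid. The majority scale turns out to govern the whole problem.

**Informal Theorem 1** (see Theorem 3.1). *If $w=w(\varphi)$ is finite, the language of every $n$-state Turing machine can be identified with $n\cdot 2^{O(w)}$ mistakes. The learner runs in time polynomial in this bound and the example size, and each of its hypotheses is a subset of the target.*

**Informal Theorem 2** (see Theorems 4.1 and 4.2). *The following hold already for DFAs.*

- *If $w(\varphi)$ is finite, every identifying learner needs $n\cdot 2^{\Omega(w)}$ mistakes, up to a constant factor.*
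- *If $w(\varphi)$ is infinite, identification is impossible. If invented states are forbidden, it still needs $2^{\Omega(n)}$ mistakes, and PAC learning is as hard as learning DNF formulas.*

With at most $C$ errors per trace, the finite-error regime of Peng et al., the optimal bound is thus $n\cdot2^{\Theta(C)}$. With error rate $\alpha<1/2$ and burst allowance $b\ge1$, it is $n\cdot 2^{\Theta(b/(1-2\alpha))}$. For each such rate, polynomial-time learning survives bursts of length $O(\log n)$, and no longer ones. The level of the Chomsky hierarchy plays no role.

These guarantees cannot come from averaging over examples. The adversary may corrupt a transition every time it is used, so some true states are never seen while infinitely many false ones are. Moreover, positive examples never refute a hypothesis that is too large. Our learner therefore merges two pieces of trace only when it has a certificate that the merge is correct.

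### 1.1 RELATED WORK

**Identification with traces.** The closest work is Peng et al. (2026). Their robust learners bound the size of the target by counting observed states, and then choose an inclusion-minimal consistent language among all machines of that size. Charikar, Kleinberg & Pabbaraju (2026a;b) design small-alphabet annotations that make arbitrary countable collections identifiable. Their first paper also handles a bounded number of corruptions. Mehrotra et al. (2026) study when such annotations bound the number of distinct examples needed. These results are mainly information-theoretic, and the annotation is chosen to help the learner. We use the machine's own trace. Papazov & Flammarion (2025) study learning computable functions with side information about the computation. We know of no earlier polynomial bounds for identification from adversarially corrupted machine traces.

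**Efficient learning from CoT.** Malach (2023) and Joshi et al. (2025) obtain efficient learners from correct traces, and Doron-Arad, Mehalel & Mossel (2026) give online mistake bounds. Joshi et al. (2026) show that correct traces from several different sources can be hard to learn from. In our setting there is one source, and no trace need be correct.

**Techniques.** Counting mistakes in Gold's model follows Pitt (1989). Rate-and-burst constraints are standard in network analysis (Cruz, 1991). Encoding sets by products of vectors in general position goes back to Lovász (1977) and underlies algorithms for representative families (Fomin et al., 2016). Alon, Jin & Sudakov (2024) use a related dimension argument for Hamming balls. Our grouping of sets around a common core is borrowed from sunflower arguments (Erdős & Rado, 1960). We prove everything we need from these methods.

## 2 MODEL

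Fix a number of tapes $k$ and finite input and tape alphabets $\{0,1\}\subseteq\Sigma\subset\Gamma$. They are known to the learner, and the constants in $O(\cdot)$ depend only on them.

**Definition 1** (Machines and traces). *A **memory** consists of $k$ tapes indexed by $\mathbb Z$, each blank almost everywhere, and a head position on each. A **configuration** is a state together with a memory. Given its state and scanned symbols, a deterministic machine $M$ accepts, rejects, or takes a step. In a step it changes state, moves each head by at most one cell, and may rewrite the cells on which a head stands before or after the move. The **trace** of $x\in L(M)$ is the sequence $c_0,\dots,c_T$ of configurations from the initial one to the accepting one.*

This covers TMs, DFAs, and DPDAs that push or pop one symbol per step. We write $f$ for the one-step map, with halting configurations as fixed points. The configurations in a trace are distinct, since the run halts. As in the general definition of Peng et al., an entry of the trace is a whole configuration. Remark 2 shows that this matters.

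**Definition 2** (Corruption). *A corruption replaces each $c_i$ by a finite, possibly empty, list of configurations with arbitrary state names. If the list contains $c_i$, one such occurrence is called **genuine**, and step $i$ **costs** the length of the list minus one. Otherwise step $i$ costs the larger of $1$ and the length of the list. The learner sees only the concatenation of the lists.*

Any sequence within edit distance $C$ of the trace arises from a corruption of total cost at most $C$.

**Definition 3** (Noise profile). *A noise profile is a nondecreasing function $\varphi:\{1,2,\dots\}\to\{0,1,\dots\}$. A trace is **$\varphi$-corrupted** if, for every $\ell$, any $\ell$ consecutive steps cost at most $\varphi(\ell)$. The **majority scale** $w(\varphi)$ is the least $\ell$ with $\varphi(\ell)<\ell/2$, or $\infty$ if there is none.*

**Example 1.** The constant profile $\varphi\equiv C$ has $w=2C+1$. Now let $\varphi(\ell)=\lfloor\alpha\ell+b\rfloor$ for an integer $b\ge1$. If $\alpha\ge1/2$, then $w=\infty$. If $\alpha<1/2$, then

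$$\frac{2b-1}{1-2\alpha}<w\le\frac{2b}{1-2\alpha}+1 .$$

**Definition 4** (Identification and mistakes). *In round $t$ the learner receives a string $x_t\in K=L(M)$ with a $\varphi$-corrupted trace, and outputs a program $H_t$. The round is a **mistake** if $x_t\notin L(H_{t-1})$, and a **mind change** if $H_t\ne H_{t-1}$. The learner **identifies** $K$ if, whenever $\{x_1,x_2,\dots\}=K$, the sequence $H_t$ is eventually constant and recognizes $K$.*

The adversary may repeat examples, so the number of rounds before convergence cannot be bounded. This is why we count mistakes and mind changes.

### 2.1 USEFUL FACTS

**Fact 2.1** (Gold, 1967). *Without traces, no learner identifies both $1^*$ and all the languages $\{1^j:0\le j\le i\}$.*

**Fact 2.2.** *Suppose that every interval of at most $w$ steps costs less than $w/2$. Then:*

*(a) any $w$ consecutive entries of the corrupted trace include more than $w/2$ genuine entries;*

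*(b) for an integer $j\ge1$, an interval of steps with at most $jw$ genuine entries has fewer than $2jw$ steps.*

The proofs of Fact 2.2 and of the facts in Section 3 are in Appendix A.

## 3 IDENTIFICATION BELOW THE THRESHOLD

**Theorem 3.1.** *Let $w=w(\varphi)<\infty$. There is a deterministic learner, given only $w$, with the following guarantees for every $n$-state machine $M$, where $K=L(M)$ and $B=n\cdot 2^{O(w)}$.*

1. *For every $t$, $\{x_1,\dots,x_t\}\subseteq L(H_t)\subseteq L(H_{t+1})\subseteq K$.*
2. *The learner identifies $K$, with at most $B$ mistakes and at most $B$ mind changes.*
3. *Each round takes time polynomial in $B$ and the size of the largest example so far. If $M$ halts on $x$ within $T$ steps, membership of $x$ in $L(H_t)$ is decided in time $\mathrm{poly}(B,T,|x|)$.*

**Overview of technique.** We cut short windows from each trace and keep only the part of the tape near the heads. We call the results *views*. The learner records rules saying that one view leads to another. There can be infinitely many different views, so it must replace each by one of a few representatives.

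The main step is to certify that the true computations behind two views merge. We encode each view as a polynomial. If the genuine entries of some views come from a set of size $O(w)$, a minimal linear dependence among their polynomials gives such a certificate. Determinism lets us sort views into few families with this property, because runs that have met once agree from then on.

### 3.1 VIEWS

We give $M$ a prefix of $3w$ idle steps in reserved states, and the learner prepends their configurations to each trace. These steps cost nothing, so Fact 2.2 still applies. The padded trace is cut into *blocks* of $w$ entries, ignoring an incomplete last block.

**Notation.** Let $R=6w$. The *frame* of a memory $\sigma$ is the set of cells within distance $R$ of its heads. A *crop* consists of a state, contents for a frame, and head offsets in $[-R,R]$. For a crop $a$, let $\sigma[a]$ be the configuration obtained by pasting $a$ into the frame of $\sigma$, with the state and head positions that $a$ specifies. For fixed $\sigma$, the map $a\mapsto\sigma[a]$ is injective. Write

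$$a\to_i a'\quad\text{if } f^i(\sigma[a])=\sigma[a']\text{ for every memory }\sigma .$$

For given $a$ and $i$ there is at most one such $a'$.

Take three consecutive blocks. Their *reference memory* $\rho$ puts each head at a median of its positions in the $3w$ entries, and gives each cell its most frequent symbol. Ties are broken in a fixed way. Crop every entry to the frame of $\rho$, discarding entries with a head outside the frame. The three resulting *sets* of crops form the **view** $V=(V_1,V_2,V_3)$.

Let $G_i(V)\subseteq V_i$ be the set of crops of genuine entries, and let $z(V)$ be the crop of the first genuine entry. The **type** of $V$ is $(G_1,G_2,G_3)$. These data belong to the particular occurrence of the view, and the learner does not know them.

**Fact 3.2.** *For every view $V$ with reference memory $\rho$:*

*(a) each genuine entry, with crop $a$, equals $\rho[a]$;*

*(b) $|V_i|\le w$ and $|G_i|>w/2$, so $|V_i\setminus G_i|<w/2$;*

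*(c) if $a,a'$ are genuine crops and $a$ is not later than $a'$, then $a\to_i a'$ for some $i\le R$;*

*(d) at most $4^{R+1}$ types have a given value of $z(V)$, and there are $n\cdot2^{O(w)}$ types in total.*

**Definition 5** (Linked views). *Views $V,Y$ are **$d$-linked** if there are $i,j\le d$ such that $f^i(\sigma[z(V)])=f^j(\sigma[z(Y)])$ for every memory $\sigma$.*

If $V,Y$ are $d$-linked and $Y,Y'$ are $d'$-linked, then $V,Y'$ are $(d+d')$-linked, because powers of $f$ commute. By Fact 3.2(c), two views with a common genuine crop are $R$-linked.

### 3.2 CHOOSING REPRESENTATIVES

Let $D=40w$. Encode each crop $a$ injectively as a positive integer $\nu(a)$. Define a linear form for each crop and a *fingerprint* for each view:

$$\lambda_a=\sum_{i=0}^{D-1}\nu(a)^i\,y_i,\qquad \Phi(V)=\prod_{a\in V_3}\lambda_a\ \in\ \mathbb Q[y_0,\dots,y_{D-1}].$$

Fingerprints are nonzero and have degree at most $w$. They therefore lie in a space of dimension $\Lambda=\binom{41w}{w}=2^{O(w)}$, however many states the adversary invents.

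**Lemma 3.3** (Linear dependence certifies a link). *Suppose that the sets $G_3$ of the views $V,Y^1,\dots,Y^s$ have a union of size at most $D$. Suppose also that $\Phi(Y^1),\dots,\Phi(Y^s)$ are linearly independent and $\Phi(V)=\sum_j\beta_j\Phi(Y^j)$. Then $V$ is $160R$-linked to every $Y^j$ with $\beta_j\neq0$.*

*Proof.* Let $Z$ be the union. The forms $\lambda_a$ for $a\in Z$ are linearly independent, by the Vandermonde determinant. Extend them to a basis of the linear forms, and use this basis as the variables of the polynomial ring.

Join two of the views by an edge if their sets $G_3$ intersect. For a connected component $\mathcal C$, let $Z_{\mathcal C}$ be the union of its sets $G_3$. The sets $Z_{\mathcal C}$ are pairwise disjoint. Say that a monomial of degree at most $w$ *belongs to* $\mathcal C$ if more than $w/2$ of its factors are variables $\lambda_a$ with $a\in Z_{\mathcal C}$. A monomial belongs to at most one component.

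If $Y\in\mathcal C$, then $\Phi(Y)$ is divisible by $\prod_{a\in G_3(Y)}\lambda_a$, so all its monomials belong to $\mathcal C$. Now let $\mathcal C$ be the component of $V$. Keeping only the monomials that belong to $\mathcal C$ gives

$$\Phi(V)=\sum_{j:\,Y^j\in\mathcal C}\beta_j\Phi(Y^j).$$

By independence, $\beta_j=0$ whenever $Y^j\notin\mathcal C$.

On a shortest path in $\mathcal C$, the views in even positions have pairwise disjoint sets $G_3$, each of size more than $w/2$. Since $|Z|\le40w$, the path has fewer than $160$ edges. The ends of each edge are $R$-linked. $\square$

The next lemma supplies the size hypothesis.

**Lemma 3.4.** *Let $S$ be a set of at most $w$ crops. If every view in a family satisfies $|G_2\cap S|>w/4$, then the union of their sets $G_3$ has size at most $3(2R+1)\le D-w$.*

*Proof.* Take a maximal subfamily in which the sets $G_2\cap S$ are pairwise disjoint. It has at most three members. Every view $V$ in the family has a crop $a\in G_2(V)\cap G_2(Y)$ for some member $Y$. For $a'\in G_3(V)$, Fact 3.2(c) gives $z(Y)\to_i a\to_j a'$ with $i+j\le2R$. Thus $a'$ is determined by $Y$ and $i+j$. $\square$

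**Procedure REP.** The procedure receives views one at a time and answers each with a view. It *stores* a view when it answers with that view itself. Let $X=w\,2^{R+1}$.

The procedure keeps a list of *leaders* and a collection of *buckets*. A bucket contains *clusters*, and each cluster has a *founder* and a list of views. The founders in a bucket are divided among $X+1$ *groups*, which start empty. On receiving $V$:

1. Find a leader $U$ with $|V_1\cap U_1|>w/2$ and $|V_2\cap U_2|>w/2$. If there is none, make $V$ a leader and set $U=V$. Put $J=V_2\cap U_2$ and $\ell=w-|J|$. The remaining steps take place in the bucket indexed by $(U,J)$.
2. If some founder $F$ has $|(V_2\cap F_2)\setminus J|\ge\ell/2$, use the cluster of $F$. If the fingerprints on its list do not span $\Phi(V)$, append $V$ and answer $V$. Otherwise answer with a listed view that has a nonzero coefficient in the expansion of $\Phi(V)$.
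3. If there is no such founder, look for a group whose fingerprints do not span $\Phi(V)$. If one exists, add $V$ to it as the founder of a new cluster with list $(V)$, and answer $V$.
4. Otherwise answer with the first view that reached this step in this bucket, possibly $V$ itself.

The fingerprints within each list and within each group remain linearly independent.

**Lemma 3.5** (Representatives). *Every view is $321R$-linked to its answer. If the views received have at most $N$ types, REP stores at most $N\cdot2^{O(w)}$ views.*

*Proof.* **Size.** Two views of the same type pass the test in Step 1. So leaders have distinct types, and there are at most $N2^w$ buckets. A bucket has at most $(X+1)\Lambda$ clusters, each listing at most $\Lambda$ views. It stores at most one more view in Step 4.

**Answers in Step 2.** Every view in the bucket has $J\subseteq V_2$, and $|J|>w/2$. So a view sent to the cluster of $F$ satisfies

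$$|V_2\cap F_2|\ge|J|+\ell/2=(w+|J|)/2>3w/4 .$$

Fewer than $w/2$ elements of $V_2$ lie outside $G_2(V)$, so $|G_2(V)\cap F_2|>w/4$. This last inequality also holds for $V=F$. Lemma 3.4 with $S=F_2$, followed by Lemma 3.3, shows that $V$ is $160R$-linked to its answer.

**Answers in Step 4.** Call a founder $F$ *exceptional* if $|G_2(F)\setminus J|\ge\ell/2$, and *ordinary* otherwise.

We first show that a bucket has at most $X$ exceptional founders. Every view $V$ in the bucket has $|V_1\cap U_1|>w/2$, so $G_1(V)$ contains some $a\in U_1$. By Fact 3.2(c), $G_2(V)$ is a subset of the at most $R+1$ crops $a'$ with $a\to_i a'$ for some $i\le R$. Hence $G_2$ takes at most $w2^{R+1}=X$ values in the bucket. Two exceptional founders cannot have the same $G_2$, since the later one would have been handled in Step 2. This proves the bound.

An ordinary founder $F$ satisfies

$$|G_2(F)\cap J|>w/2-\ell/2=|J|/2>w/4 .$$

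In particular, any two ordinary founders in the bucket share a genuine crop, and so are $R$-linked.

Suppose $V$ reaches Step 4. Then each of the $X+1$ groups spans $\Phi(V)$, and some group contains only ordinary founders. Apply Lemma 3.4 to that group with $S=J$. Adding $G_3(V)$ leaves a union of size at most $D$. By Lemma 3.3, $V$ is $160R$-linked to an ordinary founder. The answer to $V$ also reached Step 4, so the same holds for it. The two views are therefore $(160+1+160)R$-linked. $\square$

### 3.3 THE LEARNER

**Notation.** Let $h=642R$, $p=16000$ and $R^+=2(p+3)w+R$. Note that $pw/2\ge2h$. We have not optimized these constants.

The *checkpoints* of an example are the views $V^0,\dots,V^m$, where $V^j$ is formed from blocks $jp,jp+1,jp+2$ and $m$ is as large as possible. Blocks are numbered from $0$. Let $\rho_j$ be the reference memory of $V^j$. The view $V^0$ consists of the idle steps and can be computed from $x$ alone. We call it the *start view* of $x$, and identify start views with equal contents. The memory $\rho_0$ is the initial memory on $x$.

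Let $u_j$ be the contents of $\rho_j$ within distance $R^+$ of its heads. A memory *matches* $u_j$ if it has these contents around its own heads. For $j<m$, the *update* $\mu_j$ consists of $u_j$, the contents of $\rho_{j+1}$ on the same cells, and the head displacements from $\rho_j$ to $\rho_{j+1}$. If $\sigma$ matches $u_j$, then $\mu_j(\sigma)$ is obtained by writing the new contents around the heads of $\sigma$ and then displacing the heads.

**Fact 3.6.** *There are $2^{O(w)}$ possible updates, and $\mu_j(\rho_j)=\rho_{j+1}$. Moreover, let $\sigma$ match $u_j$.*

*(a) If $j<m$, then $f^\Delta(\sigma[z(V^j)])=\mu_j(\sigma)[z(V^{j+1})]$ for some $\Delta$ with $2h\le\Delta\le R^+$.*

*(b) If $j=m$, then the run from $\sigma[z(V^m)]$ accepts.*

**Algorithm.** The learner runs one *global* copy of REP. A *token* is a start view or a view stored by the global copy. The learner also runs a *local* copy of REP for each pair of a token and an update, created when first needed. The local copies keep the number of rules linear in $n$.

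Starting with no rules, the learner processes each example as follows.

1. Set $P_0=V^0$.
2. For $j=0,\dots,m-1$:
   - Submit $V^{j+1}$ to the local copy for $(P_j,\mu_j)$, and let $Y$ be the answer.
   - If $Y$ has just been stored, submit it to the global copy and record the answer as the *name* of $Y$.
   - Let $P_{j+1}$ be the name of $Y$, and add the rule $(P_j,\mu_j,P_{j+1})$.
3. Add the rule $(P_m,u_m,\mathsf{accept})$.

The hypothesis is the set of rules, read as a nondeterministic program on pairs (token, memory). On input $x$ it begins with the start view and initial memory of $x$. A rule $(P,\mu,P')$ takes $(P,\sigma)$ to $(P',\mu(\sigma))$, provided $\sigma$ matches the old contents in $\mu$. A rule $(P,u,\mathsf{accept})$ accepts from $(P,\sigma)$, provided $\sigma$ matches $u$.

Two applications of Lemma 3.5 show that

$$\text{every checkpoint }V^j\text{ is }h\text{-linked to its token }P_j. \tag{1}$$

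*Proof of Theorem 3.1.* **Consistency.** Rules are never removed, so the languages $L(H_t)$ increase. Once an example has been processed, $(P_0,\rho_0),\dots,(P_m,\rho_m)$ is an accepting computation for it.

**Soundness.** Fix any input $x$. We claim that every pair $(P,\sigma)$ reachable on $x$ has the following property:

$$f^h(\sigma[z(P)])\text{ lies on the run of the padded machine on }x. \tag{2}$$

This holds initially, because $\sigma[z(P)]$ is then the initial configuration.

Suppose (2) holds and a rule applies to $(P,\sigma)$. The rule was created from a checkpoint $V$ with token $P$. By (1), $f^i(\sigma[z(V)])=f^{i'}(\sigma[z(P)])$ for some $i,i'\le h$. Together with (2), this puts $f^{2h}(\sigma[z(V)])$ on the run on $x$.

If the rule is an accepting rule, Fact 3.6(b) now shows that $M$ accepts $x$. Otherwise the rule is $(P,\mu,P')$, where $P'$ is the token of the checkpoint $V'$ following $V$. Put $\sigma'=\mu(\sigma)$. Since $\Delta\ge2h$ in Fact 3.6(a), the configuration $\sigma'[z(V')]$ lies on the run on $x$. By (1) for $V'$, so does $f^h(\sigma'[z(P')])$. This proves (2), and shows that $L(H_t)\subseteq K$.

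**Number of rules.** There are $2^{O(w)}$ start views. By Fact 3.2(d) and Lemma 3.5, there are $n\cdot2^{O(w)}$ tokens in all.

Consider the local copy for $(P,\mu)$, and fix a memory $\sigma$ to which $\mu$ applies. Each view $V'$ submitted to this copy follows a checkpoint that is $h$-linked to $P$. By Fact 3.6(a),

$$\mu(\sigma)[z(V')]=f^{\Delta-i+i'}(\sigma[z(P)])\qquad\text{for some } i,i'\le h\text{ and }2h\le\Delta\le R^+ .$$

So $z(V')$ takes only $O(w)$ values. By Fact 3.2(d), the copy receives $2^{O(w)}$ types. By Lemma 3.5, it stores $2^{O(w)}$ views. Each stored view has one name, so $2^{O(w)}$ rules begin with $(P,\mu)$. Summing over tokens and updates, and adding the accepting rules, gives at most $B=n\cdot2^{O(w)}$ rules.

**Convergence.** Every mind change adds a rule. By consistency, so does every mistake. Hence there are at most $B$ of each, and the hypothesis stabilizes. If the examples enumerate $K$, the final hypothesis contains $K$ by consistency and is contained in $K$ by soundness.

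**Running time.** Views and updates are computed by taking medians and pluralities. REP computes set intersections and solves linear systems of dimension $\Lambda$, whose entries have polynomial bit length. This gives the bound per round.

To evaluate the hypothesis on $x$, search the reachable pairs $(P,\sigma)$. By (2), there is a configuration in the run on $x$ whose heads are within $R+h$ of those of $\sigma$, and which agrees with $\sigma$ outside that radius. If $M$ halts within $T$ steps, there are therefore at most $(T+3w+1)\cdot n\cdot2^{O(w)}$ reachable pairs. $\square$

Peng et al. also ask how traces affect the tension between breadth and hallucination in language generation (Kleinberg & Mullainathan, 2024; Kalavasis et al., 2025). Our hypotheses never contain an invalid string, and they cover almost all valid ones after few random examples.

**Corollary 3.7.** *Let strings be drawn independently from any distribution and presented with their labels. Suppose accepted strings come with $\varphi$-corrupted traces, where the corruption may depend on the current and earlier examples. After $O((B+\log(1/\delta))/\varepsilon)$ draws, $L(H)\subseteq K$ always holds, and with probability at least $1-\delta$ the set $K\setminus L(H)$ has mass at most $\varepsilon$.*

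*Proof.* Run the learner on the accepted strings. The mass of $K\setminus L(H_t)$ never increases. If it exceeds $\varepsilon$ after $s$ draws, then each draw was a mistake with conditional probability more than $\varepsilon$, yet at most $B$ mistakes occurred. This event has probability at most $\Pr[\mathrm{Bin}(s,\varepsilon)\le B]$. By the Chernoff bound, that is at most $\delta$ once $s\varepsilon\ge\max\{2B,8\ln(1/\delta)\}$. $\square$

## 4 LOWER BOUNDS

The two theorems in this section use only DFAs and substitutions of states. They therefore apply to every larger machine class, and also to traces that list only states.

**Theorem 4.1.** *Let $m\ge0$ and $r\ge1$ satisfy $2m<w(\varphi)$ and $n\ge r(4m+3)+1$. Any learner that identifies all $n$-state DFAs from $\varphi$-corrupted traces can be forced to make $r2^m-1$ mistakes and as many mind changes. This holds even if the learner is computationally unbounded and the adversary invents no states.*

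If $w$ is finite and $n\ge4w+3$, take $m=\lfloor(w-1)/2\rfloor$ and $r=\lfloor(n-1)/(4m+3)\rfloor$. The bound is then $\Omega(n2^{w/2}/w)$, which matches Theorem 3.1 up to the constant in the exponent. If $w=\infty$, taking $r=1$ gives $2^{\Omega(n)}$.

**Theorem 4.2.** *Suppose $w(\varphi)=\infty$.*

- *No learner identifies all DFAs from $\varphi$-corrupted traces.*
- *Suppose DFAs are PAC learnable in polynomial time from labeled examples whose positive examples carry $\varphi$-corrupted traces without invented states. Then polynomial-size DNF formulas are PAC learnable in polynomial time.*

Daniely & Shalev-Shwartz (2016) rule out the last conclusion under their random SAT assumption. It says that, for some $g(\kappa)\to\infty$, refuting random $\kappa$-SAT formulas with $v$ variables and $v^{g(\kappa)}$ clauses is hard.

The idea is that an adversary who may corrupt every second step can hide one bit of state.

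**Fact 4.3** (Alternating mask). *Suppose a DFA run is in state $E_i$ or $S_i$ at consecutive times $i=0,\dots,s$, starting in $E_0$. Suppose it switches from $E$ to $S$ only on entering an odd time, and from $S$ to $E$ only on entering an even time. If $s<w(\varphi)$, then reporting $E_i$ at even times and $S_i$ at odd times, with the rest of the trace unchanged, is a $\varphi$-corruption.*

*Proof.* Two adjacent errors would require $E$ at an odd time followed by $S$, or $S$ at an even time followed by $E$. Neither occurs. An interval that contains $\ell\ge1$ of the times $1,\dots,s$ therefore has at most $\lceil\ell/2\rceil$ errors. Since $\ell<w(\varphi)$ and $\varphi$ takes integer values, $\lceil\ell/2\rceil\le\varphi(\ell)$. The claim follows because $\varphi$ is nondecreasing. $\square$

*Proof of Theorem 4.1.* For thresholds $\tau=(\tau_0,\dots,\tau_{r-1})\in\{-1,0,\dots,2^m-1\}^r$, let

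$$K_\tau=\{1^j0\,y_10\,y_20\cdots y_m0:\ 0\le j<r,\ y\in\{0,1\}^m,\ y\le\tau_j\},$$

where $y$ is read as a binary number.

A DFA for $K_\tau$ uses $r$ states to count the initial ones, one dead state, and states $E_{j,i},S_{j,i}$ for $0\le j<r$ and $0\le i\le2m$. This is $r(4m+3)+1$ states. After reading $1^j0$ it enters $E_{j,0}$, or the dead state if $\tau_j=-1$. After $i$ more symbols it is in $E_{j,i}$ if the bits of $y$ read so far equal the corresponding prefix of $\tau_j$. It is in $S_{j,i}$ if they are smaller. Larger or malformed inputs lead to the dead state.

The bits of $y$ are read on entering odd times, and the DFA never returns from $S$ to $E$. So Fact 4.3 applies. The masked trace of an accepted string does not depend on $\tau$.

Raising the thresholds one unit at a time gives a strictly increasing chain of $r2^m$ nonempty finite languages. The adversary cycles through the first language, with masked traces, until the hypothesis recognizes exactly that language. This must happen, since the learner identifies it. The adversary then presents the new string of the second language, which is a mistake. It cycles through the second language until the hypothesis changes to it, and continues up the chain. At each stage, the whole history is valid for the current DFA. This forces $r2^m-1$ mistakes and mind changes. $\square$

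*Proof of Theorem 4.2.* For the first claim, recognize $\{1^j:j\le i\}$ with counting states $q_0,\dots,q_i$, and recognize $1^*$ with one live state $q_\infty$. Report $q_t$ at even times $t$ and $q_\infty$ at odd times. For each of these machines no two errors are adjacent, so this is a $\varphi$-corruption. The reported trace depends only on the input. A successful learner would thus contradict Fact 2.1.

For the second claim, it suffices by negation to learn a CNF formula with $s$ clauses on $m$ variables. Map an assignment $y$ to the string $(y_10\,y_20\cdots y_m0)^s$. A DFA with $O(ms)$ states checks the $j$th clause on the $j$th copy. At time $i$ it is in $S_i$ if the current clause is already satisfied, and in $E_i$ otherwise. On the last $0$ of each copy it moves from $S$ to $E$, or from $E$ to a dead state. It accepts in $E_{2ms}$.

Every accepting run satisfies the conditions of Fact 4.3. The masked trace of a positive example can therefore be written down without knowing the formula. So labeled examples of the formula can be converted into valid inputs for the DFA learner, and its hypothesis predicts the formula with the same error. $\square$

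**Remark 1** (Budgets over the whole trace). Take $r=1$ in the construction of Theorem 4.1, and prepend a fixed string of length $\lceil2m/\alpha\rceil$ to every input. The mask then affects at most an $\alpha$ fraction of each trace. So in the constant-rate regime of Peng et al., DFAs are identifiable but require $2^{\Omega(\alpha n)}$ mistakes. Their finite-error regime allows arbitrary corruption on inputs shorter than a known length $\ell_C$. Our learner can memorize these inputs, at a cost of at most $|\Sigma|^{\ell_C}$ further mistakes.

**Remark 2** (The memory must appear in the trace). Suppose an entry shows only the state and the scanned symbols. A two-tape machine can compare $y$ with a threshold while keeping the bit $E$ or $S$ in a work cell. Let it spend $s\ge3$ steps on each bit of $y$, and scan that cell in only one of them. It has $O(ms)$ states, and on accepted inputs its state sequence does not depend on the threshold. Deleting one entry in every $s$ then hides the threshold, and the chain argument forces $2^{\Omega(n/s)}$ mistakes. Thus Theorem 3.1 fails for such traces, even at arbitrarily small constant error rates.

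## 5 CONCLUSION AND FUTURE WORK

When corruption is bounded on intervals, learnability from traces depends on the shortest length at which correct steps must form a majority. If that length is $w$, then $n\cdot2^{\Theta(w)}$ mistakes are necessary and sufficient for DFAs, DPDAs and TMs alike. If there is no such length, identification fails for all three.

Several questions remain. The constant in our upper exponent is very large, and its optimal value is unknown. Our learner outputs a program for the target language, and we do not know when an equivalent machine with $O(n)$ states of the original kind can be found efficiently. Finally, the hardness result in Theorem 4.2 uses the convention that only accepted strings have traces. It would be interesting to know whether traces of rejecting runs allow efficient learning at error rates above one half.

## A OMITTED PROOFS FROM SECTIONS 2 AND 3

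*Proof of Fact 2.2.* A step's cost is at least the number of non-genuine entries in its list. A step of cost zero contributes exactly one entry, which is genuine. Any $w$ consecutive steps include more than $w/2$ steps of cost zero.

(a) Suppose the first of the $w$ entries comes from step $i$. If all of them come from steps $i,\dots,i+w-1$, then fewer than $w/2$ are non-genuine. Otherwise they include the entry of every zero-cost step among these $w$ steps.

(b) An interval of $2jw$ steps splits into $2j$ intervals of length $w$, so it has more than $jw$ genuine entries. $\square$

*Proof of Fact 3.2.* Consider the stretch of the run from the first to the last genuine entry of the three blocks. By Fact 2.2(b), it has fewer than $R$ steps. On each tape, the positions visited form an interval.

By Fact 2.2(a), genuine entries are a strict majority of the $3w$ entries. So the median head position lies in that interval, and the whole stretch stays inside the frame of $\rho$. A cell outside the frame has the same symbol in all genuine entries, and $\rho$ has this symbol too. This proves (a). The stretch neither reads nor writes outside the frame, which proves (c).

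Genuine entries are distinct configurations, so by (a) they have distinct crops. With Fact 2.2(a), this proves (b).

By (c), a type is determined by $z(V)$ and by saying, for each $i\le R$, whether the crop $a$ with $z(V)\to_i a$ lies in $G_1$, $G_2$, $G_3$ or none of them. The crop $z(V)$ has one of $n+3w$ states, so it takes at most $(n+3w)\,|\Gamma|^{k(2R+1)}(2R+1)^k$ values. This proves (d). $\square$

*Proof of Fact 3.6.* Let $c$ be the first genuine entry of $V^j$. If $j<m$, let $c'$ be the first genuine entry of $V^{j+1}$, and consider the stretch of the run from $c$ to the last genuine entry of $V^{j+1}$. If $j=m$, consider the stretch from $c$ to the accepting configuration. In both cases the stretch has at most $(p+3)w$ genuine entries. By Fact 2.2(b), it has fewer than $2(p+3)w$ steps.

On each tape, the positions visited form an interval. It contains the head of $\rho_j$ and, if $j<m$, the head of $\rho_{j+1}$. Hence all visited cells, and the frames of these memories, lie in the region within distance $R^+$ of the heads of $\rho_j$. In particular, head displacements are at most $R^+$, so there are $2^{O(w)}$ updates. If $j<m$, the tapes of $\rho_j$, $c$, $c'$ and $\rho_{j+1}$ agree outside the region. Thus $\mu_j(\rho_j)=\rho_{j+1}$.

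By Fact 3.2(a), $c=\rho_j[z(V^j)]$ and $c'=\rho_{j+1}[z(V^{j+1})]$. So (a) and (b) hold for $\sigma=\rho_j$, where $\Delta\le R^+$ is the number of steps from $c$ to $c'$. Blocks $jp,\dots,(j+1)p-1$ contain more than $pw/2$ genuine entries, all at or after $c$ and before $c'$. Hence $\Delta\ge pw/2\ge2h$.

Any other memory matching $u_j$ differs from $\rho_j$ only by translations of the tapes and by contents outside the region. Neither affects the stretch, so (a) and (b) hold for it as well. $\square$
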